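\documentclass[a4paper,12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.3cm]{geometry}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathbb B}
\newcommand{\bx}{\bar x}
\newcommand{\by}{\bar y}
\newcommand{\eps}{\varepsilon}
\newcommand{\tto}{\rightrightarrows}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator*{\argmin}{argmin}
\renewcommand{\labelenumi}{\rm(\roman{enumi})}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{rem}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title{Everywhere metrically subregular subdifferentials\\ and the geometry of Banach spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
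\maketitle

\begin{abstract}
Arag\'on Artacho and Geoffroy~\cite{AG} proved that, in any Banach space, metric subregularity of a convex subdifferential at a point amounts to quadratic growth. We ask in which spaces this can happen at every point. We show that a reflexive space carries a supercoercive convex function, continuous somewhere, whose subdifferential is everywhere metrically subregular if and only if it has an equivalent norm with modulus of convexity of power type~2. A space with no copy of $c_0$ carries a continuous coercive convex function whose subdifferential is everywhere calm if and only if it has an equivalent norm with modulus of smoothness of power type~2. No differentiability, strict convexity or uniformity of the constants is assumed, and both statements fail in $c_0$. We also obtain their H\"older versions, a characterization of Hilbert spaces, and a lower bound for the proximal point algorithm.
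\end{abstract}

\noindent{\bf Keywords:} Subdifferential, metric subregularity, calmness, quadratic growth, renorming, superreflexivity

\medskip
\noindent{\bf AMS Subject Classification:} 49J52, 49J53, 46B03, 46B20.

\section{Introduction and preliminaries}

In~\cite[Th.~2.1]{AG}, Arag\'on Artacho and Geoffroy showed that the subdifferential of a proper lower semicontinuous convex function $f$ on a Banach space is metrically subregular at $\bx$ for $\by^*$ exactly when, for some $c>0$ and all $x$ near $\bx$,
\begin{equation}\label{QG}
f(x)\ge f(\bx)+\langle\by^*,x-\bx\rangle+c\,d^2\big(x,(\partial f)^{-1}(\by^*)\big).
\end{equation}
They deduced a conjugate description of calmness in reflexive spaces. Nonconvex extensions were given in~\cite{DI,DMN}. These results concern one point of the graph, and the moduli of convexity and smoothness of the space play no role in them.

As is recalled in~\cite{AG}, polyhedral mappings are metrically subregular at \emph{every} point of their graph~\cite{R81}. So is the derivative of the squared norm of a Hilbert space. Which Banach spaces carry a nondegenerate convex function satisfying~\eqref{QG} at every point? On $L^4$ the powers of the norm do not work. But~\eqref{QG} allows $f$ to be flat on large sets and allows $c$ to vary arbitrarily, so one could hope to assemble an example from flat and curved pieces. We prove that this is impossible. In a reflexive space, one linear perturbation of $f$ is always as degenerate as the geometry of the space would suggest (Theorem~\ref{th:subreg}). The analogue for calmness holds in every space with no copy of $c_0$ (Theorem~\ref{th:calm}).

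The closest earlier results come from renorming theory. Fabian, Whitfield and Zizler~\cite{FWZ} obtained a norm with modulus of smoothness of power type~2 from a bump function with locally Lipschitz derivative, in spaces not containing $c_0$. Deville, Godefroy and Zizler~\cite{DGZ} needed only pointwise estimates, but assumed the Radon--Nikod\'ym property. They also showed that a norm with pointwise moduli of rotundity of power type forces superreflexivity; see~\cite{BGV} for directional variants. These theorems assume differentiability, or rotundity, everywhere. They thus correspond to \emph{isolated} calmness and \emph{strong} subregularity, and exclude the corners and faces that~\eqref{QG} permits. On the polyhedral side, Fonf~\cite{F96}, following Lindenstrauss and Phelps~\cite{LP}, proved that the dual ball of a separable infinite-dimensional space not containing $c_0$ has uncountably many weak$^*$ exposed points.

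Our Theorem~\ref{th:main} requires pointwise estimates only at those points where the function happens to be differentiable, and only the absence of $c_0$ in place of the Radon--Nikod\'ym property. Unlike the results on bump functions, it is restricted to convex functions. The covering principle behind it also contains Fonf's theorem.

All spaces are real Banach spaces, $\B$ is the closed unit ball, and $d(x,\emptyset)=\infty$. We write $\Gamma(X)$ for the proper lower semicontinuous convex functions on $X$. A function $f$ is \emph{coercive} if its sublevel sets are bounded, and \emph{supercoercive} if $f(x)/\|x\|\to\infty$ as $\|x\|\to\infty$. ``Containing $c_0$'' means having a subspace isomorphic to $c_0$.

\begin{definition}
Let $F:X\tto Y$, $\by\in F(\bx)$ and $\gamma>0$. The mapping $F$ is \emph{$\gamma$-subregular} at $\bx$ for $\by$ if there are $\kappa>0$ and neighborhoods $U$ of $\bx$ and $V$ of $\by$ with
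$$d(x,F^{-1}(\by))\le\kappa\, d(\by,F(x)\cap V)^\gamma\quad\text{for all }x\in U.$$
It is \emph{$\gamma$-calm} at $\bx$ for $\by$ if, for some such $\kappa$, $U$ and $V$,
$$d(y,F(\bx))\le\kappa\|x-\bx\|^\gamma\quad\text{for all }x\in U,\ y\in F(x)\cap V.$$
For $\gamma=1$ these are \emph{metric subregularity} and \emph{calmness}. A property holds \emph{everywhere} if it holds at each point of the graph, with $\kappa$, $U$ and $V$ depending on the point.
\end{definition}

Clearly $F$ is $\gamma$-subregular at $\bx$ for $\by$ if and only if $F^{-1}$ is $\gamma$-calm at $\by$ for $\bx$. For a continuous convex function $g$ put
$$\Delta_hg(x):=g(x+h)+g(x-h)-2g(x).$$
Given $p>1$, we say that $g$ is \emph{$p$-smooth at $x$} if $\Delta_hg(x)=O(\|h\|^p)$ as $h\to0$.

\begin{definition}
Let $1<p\le2\le q<\infty$. The space $X$ is \emph{$p$-smoothable} if there are an equivalent norm $\mu$ and $C>0$ such that $\Delta_h\mu(x)\le C\|h\|^p$ whenever $\mu(x)=1$ and $h\in X$. It is \emph{$q$-convexifiable} if there are an equivalent norm $\mu$ and $c>0$ such that $\mu(\frac{x+y}2)\le1-c\|x-y\|^q$ whenever $\mu(x),\mu(y)\le1$. We set
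$$\Sigma(X):=\{p\in(1,2]\mid X\text{ is $p$-smoothable}\}.$$
\end{definition}

If $p\in\Sigma(X)$, then $(1,p]\subset\Sigma(X)$. We use the following classical facts; see~\cite{P75} and~\cite[Ch.~IV]{DGZbook}.
\begin{itemize}
\item[(F1)] $X$ is $p$-smoothable if and only if $X^*$ is $q$-convexifiable, where $1/p+1/q=1$. Moreover, $X$ is superreflexive if and only if $\Sigma(X)\neq\emptyset$.
\item[(F2)] $X$ is $p$-smoothable if and only if all its separable closed subspaces are. (By~\cite{P75}, the property is equivalent to an inequality for finite martingales.)
\item[(F3)] If $\mu$ is a norm as in the definition of $p$-smoothability, then $\mu^p$ is differentiable and its derivative is $(p-1)$-H\"older on bounded sets.
\end{itemize}

The absence of $c_0$ will enter only through the next lemma. This way of using the Bessaga--Pe\l czy\'nski theorem is borrowed from~\cite{FWZ}; see also~\cite[Ch.~V]{DGZbook}.

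\begin{lemma}\label{lem:c0}
Suppose that $X$ does not contain $c_0$. Let $V\subset X$ be nonempty and bounded, and let $r>0$. Then there is a nonempty finite set $K\subset V$ such that $\{h\in X\mid K+h\subset V\}\subset r\B$.
\end{lemma}

\begin{proof}
Otherwise, start from a singleton $K_0\subset V$. Choose inductively $h_n$ with $\|h_n\|>r$ and $K_{n-1}+h_n\subset V$, and put $K_n=K_{n-1}\cup(K_{n-1}+h_n)$. All finite sums of distinct terms of $(h_n)$ lie in the bounded set $V-K_0$. Thus $\sum h_n$ is weakly unconditionally Cauchy and divergent, which by~\cite{BP} implies that $X$ contains $c_0$.
\end{proof}

We also need to pass from a convex function to the gauge of a sublevel set.

\begin{lemma}\label{lem:gauge}
Let $\psi:X\to\R$ be continuous and convex with $\psi(0)=0$, and let $\mu$ be the Minkowski functional of $\{\psi\le1\}$. Let $Z$ be a subspace of $X$, let $x\in Z$ satisfy $\psi(x)=1$, and let $x^*\in\partial\psi(x)$. Suppose that, for some $L>0$, $p>1$ and $\delta\in(0,1]$,
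$$\psi(x+h)\le1+L\|h\|^p\quad\text{for all }h\in Z\cap\ker x^*\text{ with }\|h\|\le\delta.$$
Put $R=(1+\|x\|)(1+\|x^*\|)$. Then $\Delta_k\mu(x)\le2L(2R\|k\|)^p$ for all $k\in Z$ with $\|k\|\le\delta/(2R)$.
\end{lemma}

\begin{proof}
Convexity and $\psi(0)=0$ give $\mu(x)=1$, $\mu\le\max\{1,\psi\}$ and $\langle x^*,x\rangle\ge1$. Write $k=tx+h$ with $h\in Z\cap\ker x^*$. Then $|t|\le R\|k\|\le1/2$ and $\|h\|\le R\|k\|\le\delta/2$. Hence
$$\mu(x\pm k)=(1\pm t)\,\mu\Big(x\pm\frac h{1\pm t}\Big)\le(1\pm t)\big(1+L(2R\|k\|)^p\big),$$
and it remains to add the two inequalities.
\end{proof}

Section~2 proves the covering principle and produces a point of differentiability with the least possible smoothness. Sections~3 and~4 derive the characterizations for calmness and for metric subregularity. Section~5 contains consequences for Hilbert spaces and for the proximal point algorithm.

\section{Smoothness at the points of differentiability}

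Fix a continuous convex function $g:X\to\R$. Consider a finite family of pairs $(a_i,\ell_i)_{i\in I}$, where $a_i\in X$ and $\ell_i:X\to\R$ is continuous and affine. Its \emph{solution set} is the open convex set
$$W=\{h\in X\mid g(a_i+h)<\ell_i(h)\text{ for all }i\in I\}.$$
We call the family a \emph{system} if $W$ is bounded and contains $0$, and we call the $a_i$ its \emph{points}. The following proposition will replace the Baire category theorem.

\begin{proposition}[Covering principle]\label{prop:cover}
Let $X$ be separable and not contain $c_0$. Let $g:X\to\R$ be convex and $1$-Lipschitz, with $\{g<b\}\subset r_0\B$ for some $b>g(0)$ and $r_0>0$. Let $\psi_1,\psi_2,\dots$ be Lipschitz convex functions on $X$, and put $S_m=\{\psi_m\le g\}$. Suppose that every point of $3r_0\B$ at which $g$ is G\^ateaux differentiable belongs to some $S_m$. Then there is a system $(a_i,\ell_i)_{i\in I}$, with solution set $W$, such that each of the sets $a_i+W$ is contained in one of the sets $S_m$.
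\end{proposition}

\begin{proof}
Call a point $a$ of a system with solution set $W$ \emph{settled} if $a+W\subset S_m$ for some $m$. Assume, to the contrary, that every system has an unsettled point.

For $e$ in a countable dense subset of the unit sphere and rational $\theta>0$, consider the closed set
$$N(e,\theta)=\{x\in X\mid\Delta_{te}g(x)\ge4\theta t\text{ for all }t>0\}.$$
We have $\Delta_{te}g(x)\ge t\,(g'(x;e)+g'(x;-e))$, and $g'(x;\cdot)$ is continuous. So these sets cover the points where $g$ is not G\^ateaux differentiable. List all the sets $S_m$ and $N(e,\theta)$ as $Z_1,Z_2,\dots$. Together they cover $3r_0\B$.

We shall construct systems $\sigma_n$ with solution sets $W_n\subset r_n\B$. Writing $A_n$ for the finite nonempty set of unsettled points of $\sigma_n$, we require for $n\ge1$ that
\begin{equation}\label{ind}
0<r_n\le\frac{r_{n-1}}4,\qquad d(a,Z_n)\ge4r_n\quad\text{and}\quad d(a,A_{n-1})\le2r_{n-1}\quad\text{for all }a\in A_n.
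\end{equation}
The system $\sigma_0$ consists of the single pair $(0,b)$, so $A_0=\{0\}$.

The following operation is used at each step. Let $(a_i,\ell_i)_{i\in I}$ be a family whose solution set $V$ is bounded and nonempty, and let $r>0$. Take $K\subset V$ from Lemma~\ref{lem:c0}. The pairs $(a_i+k,\ell_i(k+\cdot))$, for $i\in I$ and $k\in K$, have the solution set $W'=\{h\mid K+h\subset V\}$. They form a system, and
\begin{equation}\label{spread}
0\in W'\subset r\B,\qquad a_i+k+W'\subset a_i+V.
\end{equation}
We call this \emph{shrinking the family to radius $r$}.

Suppose now that $\sigma_{n-1}=(a_i,\ell_i)_{i\in I}$ has been constructed.

\medskip
\noindent{\bf Case 1: $Z_n=S_m$.} Start with $V=W_{n-1}$ and go through the indices $i\in I$ in turn. If $a_i+V\subset S_m$, do nothing. Otherwise choose $x\in a_i+V$, $0<\eps<\psi_m(x)-g(x)$ and $u^*\in\partial\psi_m(x)$. Add to the family the pair $(a_i,\ell)$, where
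$$\ell(h)=\psi_m(x)+\langle u^*,a_i+h-x\rangle-\eps,$$
and let $V$ denote the new, smaller solution set. It is nonempty, as it contains $x-a_i$. On $a_i+V$ we now have $\psi_m-g>\eps$. Since $\psi_m-g$ is Lipschitz, $a_i+V$ is at a positive distance from $S_m$.

At the end we have a family with the same points $a_i$, a nonempty solution set $V\subset W_{n-1}$, and a number $\eta>0$ such that each $a_i+V$ either lies in $S_m$ or is at distance at least $\eta$ from it. Shrink this family to radius $r_n=\frac14\min\{\eta,r_{n-1}\}$ to obtain $\sigma_n$.

Let $a_i+k$ be an unsettled point of $\sigma_n$. By~\eqref{spread}, $a_i+V$ lies in none of the sets $S_1,S_2,\dots$. Hence $a_i\in A_{n-1}$ and $d(a_i+k,S_m)\ge\eta\ge4r_n$. As $\|k\|\le r_{n-1}$, this proves~\eqref{ind}.

\medskip
\noindent{\bf Case 2: $Z_n=N(e,\theta)$.} Fix an integer $J>1/\theta$. Choose $s>0$ so small that $Js\le r_{n-1}$ and $g(a_i)+Js<\ell_i(0)$ for all $i$. Keep the pairs whose point is settled. Replace each pair $(a_i,\ell_i)$ with $a_i\in A_{n-1}$ by the pairs
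$$(a_i+jse,\ \ell_i+\theta sj^2),\qquad j=-J,\dots,J,$$
and put $\varphi_{i,j}(h)=g(a_i+jse+h)-\ell_i(h)-\theta sj^2$. The new solution set $V$ contains $0$ by the choice of $s$. It lies in $W_{n-1}$ because $j=0$ gives back the old pair.

We claim that, for every such $i$ and every $h\in X$,
\begin{equation}\label{claim}
\text{if $j$ maximizes }\varphi_{i,j}(h),\text{ then }d(a_i+jse+h,Z_n)\ge\theta s/2.
\end{equation}
Indeed, $\varphi_{i,\pm J}\le\varphi_{i,0}+Js-\theta sJ^2<\varphi_{i,0}$, so $|j|<J$. At $z=a_i+jse+h$ we therefore have
$$\Delta_{se}g(z)=\varphi_{i,j+1}(h)+\varphi_{i,j-1}(h)-2\varphi_{i,j}(h)+2\theta s\le2\theta s.$$
The function $\Delta_{se}g$ is $4$-Lipschitz and is at least $4\theta s$ on $Z_n$, which gives~\eqref{claim}.

Shrink the family to radius $r_n=\min\{\theta s/12,\,r_{n-1}/4\}$, with finite set $K\subset V$ and solution set $W'$. Among the resulting pairs indexed by triples $(i,j,k)$, delete those for which
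$$d(a_i+jse+k,Z_n)<4r_n.$$
Let $\sigma_n$ be the remaining family and $W_n\supset W'$ its solution set.

We check that $W_n=W'$. Let $h\in W_n\cap2r_n\B$. Fix $i$ with $a_i\in A_{n-1}$ and $k\in K$, and let $j$ maximize $\varphi_{i,j}(k+h)$. By~\eqref{claim},
$$d(a_i+jse+k,Z_n)\ge\theta s/2-2r_n\ge4r_n.$$
So the pair $(i,j,k)$ was not deleted, and the maximum is negative. Thus $h$ satisfies the deleted inequalities too, and $W_n\cap2r_n\B\subset W'\subset r_n\B$. Since $W_n$ is convex and contains $0$, it follows that $W_n=W'$. In particular $\sigma_n$ is a system.

By~\eqref{spread}, the points $a_i+k$ with $a_i$ settled in $\sigma_{n-1}$ are settled in $\sigma_n$. Every point of $A_n$ is therefore the point $a_i+jse+k$ of an undeleted pair, with $a_i\in A_{n-1}$. As $\|jse+k\|\le2r_{n-1}$, we again get~\eqref{ind}.

\medskip
This completes the construction. The sets $A_n$ are finite and nonempty, so K\"onig's lemma and~\eqref{ind} provide points $a^n\in A_n$ with $\|a^n-a^{n-1}\|\le2r_{n-1}$ for all $n\ge1$. They converge to a point $\bar a$, and $\|\bar a-a^n\|\le\frac83r_n$ for all $n\ge0$. Hence $\bar a\in3r_0\B$ and $d(\bar a,Z_n)\ge\frac43r_n>0$ for every $n\ge1$. This is a contradiction, since the sets $Z_n$ cover $3r_0\B$.
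\end{proof}

\begin{theorem}\label{th:main}
Let $X$ be a separable infinite-dimensional space not containing $c_0$. Let $g:X\to\R$ be convex, coercive and bounded on bounded sets. Then there is a point at which $g$ is G\^ateaux differentiable and is not $p$-smooth for any $p\in(1,\infty)\setminus\Sigma(X)$.
\end{theorem}

\begin{proof}
Fix $b>g(0)$ and $r_0$ with $\{g<b\}\subset r_0\B$. We shall find the point in $3r_0\B$. Let $\Lambda$ be a Lipschitz constant of $g$ on $5r_0\B$. The function $\tilde g(x)=\inf_z\{g(z)+\Lambda\|x-z\|\}$ is convex, $\Lambda$-Lipschitz and equal to $g$ on $4r_0\B$. By convexity, $\{\tilde g<b\}\subset r_0\B$. Replacing $g$ and $b$ by $\tilde g/\Lambda$ and $b/\Lambda$, we may assume that $g$ is $1$-Lipschitz.

Let $P=(1,\infty)\setminus\Sigma(X)$. Choose a nonincreasing sequence $(p_m)$ in $P$ such that each $p\in P$ satisfies $p\ge p_m$ for some $m$. The functions
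$$\psi_m(x)=\tfrac12\sup_{h\in X}\big\{g(x+h)+g(x-h)-m\|h\|^{p_m}\big\}$$
are finite, convex and $1$-Lipschitz, and
$$S_m:=\{\psi_m\le g\}=\{x\mid\Delta_hg(x)\le m\|h\|^{p_m}\text{ for all }h\in X\}.$$
Since $\Delta_hg\le2\|h\|$, a point at which $g$ is $p$-smooth for some $p\in P$ lies in $S_m$ for large $m$. So if $3r_0\B$ contains no point of the required kind, Proposition~\ref{prop:cover} applies.

Take the system it provides, and put $\varphi_i=g(a_i+\cdot)-\ell_i$. These are finitely many Lipschitz convex functions, and $W=\{\max_i\varphi_i<0\}$ is bounded and contains $0$. For $\|h\|\le1$ the quantity $m\|h\|^{p_m}$ is nondecreasing in $m$. Hence there is a single $m$ such that, with $p=p_m\in P$,
\begin{equation}\label{unif}
\Delta_h\varphi_i(x)\le m\|h\|^p\quad\text{for all }i\in I,\ x\in W,\ \|h\|\le1.
\end{equation}
We show that this is impossible.

Suppose first that $p>2$. Since $\dim X=\infty$, some $e\ne0$ is annihilated by one subgradient of each $\varphi_i$ at $0$. Consider the bounded open interval $T=\{t\mid te\in W\}$. By~\eqref{unif}, the function $t\mapsto\varphi_i(te)$ has zero second symmetric derivative on $T$, so it is affine there. It is minimal at $0$, so it equals $\varphi_i(0)<0$ on the closure of $T$. The endpoints of $T$ then belong to $T$, which is absurd.

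Suppose now that $p\le2$. Put $\eta=-\max_i\varphi_i(0)>0$, $\chi(t)=(\max\{0,1+t/\eta\})^2$, and
$$\psi(x)=2\sum_{i\in I}\big[\chi(\varphi_i(x))+\chi(\varphi_i(-x))\big].$$
This function is convex, even and Lipschitz on bounded sets. It vanishes at $0$ and is at least $2$ outside $W\cap(-W)$. Thus $C=\{\psi\le1\}$ is the unit ball of an equivalent norm $\mu$. The derivative $\chi'$ is $(2/\eta^2)$-Lipschitz, and $0\le\chi'\le2/\eta$ on $(-\infty,0]$. So, for $x\in W$,
$$\Delta_h(\chi\circ\varphi_i)(x)\le\frac2\eta\,\Delta_h\varphi_i(x)+\frac2{\eta^2}\operatorname{Lip}(\varphi_i)^2\|h\|^2.$$
By~\eqref{unif}, there is $L$ such that $\Delta_h\psi(x)\le L\|h\|^p$ for all $x\in C$ and $\|h\|\le1$.

Let $\mu(x)=1$, so that $\psi(x)=1$, and let $x^*\in\partial\psi(x)$. For $h\in\B\cap\ker x^*$ we have $\psi(x-h)\ge1$, and therefore $\psi(x+h)\le1+L\|h\|^p$. Both $\|x\|$ and $\|x^*\|$ are bounded independently of $x$. Lemma~\ref{lem:gauge} gives $\Delta_k\mu(x)=O(\|k\|^p)$ for small $k$, uniformly in $x$. For the other $k$, use $\Delta_k\mu\le2\mu(k)$. Hence $p\in\Sigma(X)$, a contradiction.
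\end{proof}

\begin{rem}\label{rem:cover}~
\begin{enumerate}
\item The points given by Theorem~\ref{th:main} may form a nowhere dense set. By~\cite{Pa82}, every Banach space has an equivalent norm $\sup_i|\langle x_i^*,\cdot\rangle|$ with vectors $x_i$ of norm one such that $\langle x_i^*,x_i\rangle=1$ and $\sup_{j\ne i}|\langle x_j^*,x_i\rangle|\le\rho<1$. Such a norm is locally affine on a dense open set, as one sees by adding to a given point a small multiple of a suitable $x_i$.
\item Proposition~\ref{prop:cover} contains the theorem of Fonf~\cite{F96} quoted in the introduction. If the norm $g$ had only countably many G\^ateaux derivatives $u_m^*$, we could take $\psi_m=2g-u_m^*$. The functions $\varphi_i$ would then be affine on $W$, which was excluded in the case $p>2$ above.
\item The maximum over $j$ in Case~2 is a discrete, one-dimensional form of the sup-convolution of Lasry and Lions~\cite{LL}. The construction of a norm from~\eqref{unif} follows the pattern of~\cite{FWZ}.
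\end{enumerate}
\end{rem}

\section{Characterization of everywhere calmness}

Calmness does not make a function differentiable. It does give smoothness along the directions on which all subgradients agree, which form the $\mathcal U$-space of~\cite{LOS}. Calmness for a single subgradient suffices. As in~\cite{AG}, the proof rests on Ekeland's principle.

\begin{lemma}\label{lem:calm}
Let $f:X\to\R$ be continuous and convex, and let $\partial f$ be $\gamma$-calm at $\bx$ for $\bx^*$. Put
$$H=\{h\in X\mid\langle x^*-\bx^*,h\rangle=0\text{ for all }x^*\in\partial f(\bx)\}.$$
Then there is $L>0$ such that $f(\bx+h)\le f(\bx)+\langle\bx^*,h\rangle+L\|h\|^{1+\gamma}$ for all small $h\in H$.
\end{lemma}

\begin{proof}
We may assume that $\bx=0$, $\bx^*=0$ and $f(0)=0$, so that $f\ge0$. Choose $a,\kappa>0$ and $M\ge a$ such that $\partial f(z)\subset M\B$ for $z\in a\B$, and
\begin{equation}\label{calm}
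d(z^*,\partial f(0))\le\kappa\|z\|^\gamma\quad\text{whenever }z\in a\B,\ z^*\in\partial f(z)\cap a\B.
\end{equation}
Put $t=a/(2M)$. Let $h\in H$ with $0<r:=\|h\|\le a/2$. Pick $v^*\in\partial f(h)$ and set $\beta=\langle v^*,h\rangle$. Then $f(h)\le\beta\le Mr$, and we may assume that $\beta>0$.

For every $z$ we have $f(z)\ge tf(z)\ge\langle tv^*,z\rangle-t\beta$. Thus $0$ minimizes $f-tv^*$ up to an error $t\beta$. Ekeland's principle~\cite{E74} and the subdifferential sum rule yield $z\in X$ and $z^*\in\partial f(z)$ with
$$\|z\|\le2r,\qquad\|z^*-tv^*\|\le\frac{t\beta}{2r}.$$
In particular, $\|z^*\|\le\frac32tM\le a$ and $\langle z^*,h\rangle\ge t\beta/2$. Every element of $\partial f(0)$ vanishes at $h$, so~\eqref{calm} gives
$$t\beta/2\le\langle z^*,h\rangle\le r\,d(z^*,\partial f(0))\le\kappa r(2r)^\gamma.$$
Therefore $f(h)\le\beta\le(2^{1+\gamma}\kappa/t)\,r^{1+\gamma}$.
\end{proof}

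The next theorem needs no separability, and $f$ may be nowhere differentiable.

\begin{theorem}\label{th:calm}
Let $X$ be an infinite-dimensional Banach space not containing $c_0$. Let $f:X\to\R$ be continuous, convex and coercive, and let $b>\inf f$. Then there is a point $\bx$, with $f(\bx)=b$, having the following property: if $\partial f$ is $\gamma$-calm at $\bx$ for some subgradient, then $\gamma\le1$ and $X$ is $(1+\gamma)$-smoothable.
\end{theorem}

\begin{proof}
After a translation and an affine change of the values, we have $f(0)=0$ and $b=1$. The Minkowski functional $\mu$ of $\{f\le1\}$ is convex, Lipschitz and coercive.

There is a separable infinite-dimensional closed subspace $Z$ with $\Sigma(Z)=\Sigma(X)$. Indeed, take $(p_m)$ as in the proof of Theorem~\ref{th:main}. By (F2), for each $m$ some separable closed subspace $X_m$ has $p_m\notin\Sigma(X_m)$. It suffices that $Z$ contain all the $X_m$.

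Let $\bx\in Z$ be the point given by Theorem~\ref{th:main} for $\mu|_Z$, and let $u^*\in Z^*$ be the derivative there. Since $\mu|_Z$ is not differentiable at $0$, we have $\bx\ne0$. By positive homogeneity we may assume that $\mu(\bx)=1$, that is, $f(\bx)=1$.

Let $x^*\in\partial f(\bx)$. Then $\langle x^*,\bx\rangle\ge1$, and $x^*$ attains its maximum over $\{f\le1\}$ at $\bx$. Hence $x^*/\langle x^*,\bx\rangle\in\partial\mu(\bx)$, and the restriction of this functional to $Z$ is $u^*$. Consequently,
$$Z\cap\ker x^*=\ker u^*\quad\text{for every }x^*\in\partial f(\bx).$$
Suppose that $\partial f$ is $\gamma$-calm at $\bx$ for some subgradient. Lemma~\ref{lem:calm} gives $f(\bx+h)\le1+L\|h\|^{1+\gamma}$ for all small $h\in\ker u^*$. By Lemma~\ref{lem:gauge}, $\mu|_Z$ is $(1+\gamma)$-smooth at $\bx$. The choice of $\bx$ forces $1+\gamma\in\Sigma(Z)=\Sigma(X)$.
\end{proof}

\begin{corollary}[Everywhere calm subdifferentials]\label{cor:calm}
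Let $X$ be a Banach space not containing $c_0$, and let $0<\gamma\le1$. The following are equivalent.
\begin{enumerate}
\item Some continuous coercive convex $f:X\to\R$ has an everywhere $\gamma$-calm subdifferential.
\item There are a continuous coercive convex $f:X\to\R$ and a level $b>\inf f$ such that, at each point of $\{f=b\}$, the mapping $\partial f$ is $\gamma$-calm for at least one subgradient.
\item $X$ is $(1+\gamma)$-smoothable.
\end{enumerate}
\end{corollary}

\begin{proof}
The implication (i)$\Rightarrow$(ii) is trivial. In infinite dimensions, (ii)$\Rightarrow$(iii) is Theorem~\ref{th:calm}, while in finite dimensions (iii) always holds. Finally, (iii)$\Rightarrow$(i) follows from (F3).
\end{proof}

\section{Characterization of everywhere metric subregularity}

We now answer the question of the introduction. The next theorem applies in particular when $X$ is reflexive. In that case $Y=X^*$ does not contain $c_0$, and every $f\in\Gamma(X)$ is weak$^*$ lower semicontinuous.

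\begin{theorem}\label{th:subreg}
Let $X=Y^*$, where $Y$ is infinite-dimensional and does not contain $c_0$. Let $f\in\Gamma(X)$ be weak$^*$ lower semicontinuous and supercoercive, and suppose that $\dom f$ has nonempty interior. Then there is $\by\in Y\subset X^*$, with $(\partial f)^{-1}(\by)\neq\emptyset$, having the following property: if $\partial f$ is $\gamma$-subregular at some point for $\by$, then $\gamma\le1$ and $X$ is $(1+1/\gamma)$-convexifiable.
\end{theorem}

\begin{proof}
The function $f$ is continuous on the interior of its domain. After a translation we may therefore assume that $f\le M$ on $\rho\B$, for some $M\in\R$ and $\rho>0$. Define
$$g(y)=\sup_{x\in X}\{\langle x,y\rangle-f(x)\},\qquad y\in Y.$$
Since $f$ is supercoercive and has a continuous affine minorant, $g$ is bounded above on bounded sets. Moreover $g(y)\ge\rho\|y\|-M$. So $g$ is convex, continuous, coercive and bounded on bounded sets.

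Weak$^*$ lower semicontinuity gives $g^*=f$. Hence, for $x\in X$ and $y\in Y$,
$$x\in\partial g(y)\iff f(x)+g(y)=\langle x,y\rangle\iff y\in\partial f(x).$$
Let $\by$ be a point given by Theorem~\ref{th:calm} for $g$. Then $(\partial f)^{-1}(\by)=\partial g(\by)\ne\emptyset$. If $\partial f$ is $\gamma$-subregular at $\bx$ for $\by$, then $\partial g$ is $\gamma$-calm at $\by$ for $\bx$. Thus $\gamma\le1$ and $Y$ is $(1+\gamma)$-smoothable, and we conclude by (F1).
\end{proof}

\begin{corollary}[Everywhere subregular subdifferentials]\label{cor:subreg}
Let $X$ be reflexive and $0<\gamma\le1$. The following are equivalent.
\begin{enumerate}
\item There is a supercoercive $f\in\Gamma(X)$, whose domain has nonempty interior, such that $\partial f$ is everywhere $\gamma$-subregular.
\item $X$ is $(1+1/\gamma)$-convexifiable.
\end{enumerate}
In particular, such a function can satisfy~\eqref{QG} at every point of the graph of its subdifferential if and only if $X$ is $2$-convexifiable.
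\end{corollary}

\begin{proof}
Theorem~\ref{th:subreg} gives (i)$\Rightarrow$(ii), the finite-dimensional case being trivial. Assume (ii), and put $p=1+\gamma$ and $q=1+1/\gamma$. By (F1) and (F3), $X^*$ has an equivalent norm $\mu$ such that $g=\mu^p/p$ has an everywhere $\gamma$-calm subdifferential. Its conjugate is $f=\nu^q/q$, where $\nu$ is the norm on $X$ dual to $\mu$. The mapping $\partial f=(\partial g)^{-1}$ is everywhere $\gamma$-subregular, which proves (i). The last assertion is the case $\gamma=1$, combined with~\cite[Th.~2.1]{AG}.
\end{proof}

The hypotheses on the space cannot be omitted from Corollaries~\ref{cor:calm} and~\ref{cor:subreg}.

\begin{example}\label{ex:c0}
On $c_0$, the subdifferential of $f=\frac12\|\cdot\|_\infty^2$ is everywhere calm and everywhere metrically subregular. At the origin both properties hold because $\|x^*\|=\|x\|$ for $x^*\in\partial f(x)$.

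Let $\bx\ne0$. The set $I=\{i\mid|\bx_i|=\|\bx\|\}$ is finite. Let $\pi:c_0\to\R^I$ be the coordinate projection, and let $f_I=\frac12\|\cdot\|_\infty^2$ on $\R^I$. Near $\bx$ we have $f=f_I\circ\pi$ and $\partial f(x)=\pi^*\partial f_I(\pi x)$, where $\pi^*$ is an isometric embedding. The graph of $\partial f_I$ is a finite union of polyhedra, so $\partial f_I$ and its inverse are everywhere calm~\cite[Prop.~1]{R81}. Calmness of $\partial f$ at $\bx$ follows at once.

For subregularity at $\bx$ for $\pi^*\bar v$, take $x$ near $\bx$, and let $u$ be a point of $(\partial f_I)^{-1}(\bar v)$ nearest to $\pi x$. Replace the coordinates of $x$ in $I$ by those of $u$. The resulting point $x'$ satisfies $\|x'-\bx\|\le2\|x-\bx\|$, so $\pi^*\bar v\in\partial f(x')$. Therefore
$$d\big(x,(\partial f)^{-1}(\pi^*\bar v)\big)\le d\big(\pi x,(\partial f_I)^{-1}(\bar v)\big),$$
and the subregularity of $\partial f_I$ gives that of $\partial f$.
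\end{example}

\begin{rem}~
\begin{enumerate}
\item Some nondegeneracy of $f$ is needed. In any space, the zero function and the indicator function of a point have everywhere calm and everywhere metrically subregular subdifferentials.
\item The points in Theorems~\ref{th:calm} and~\ref{th:subreg} do not depend on $\gamma$, so the exponent may vary along the graph. Under the hypotheses of those theorems, if $\partial f$ is $\gamma$-calm (respectively, $\gamma$-subregular) at each point of its graph for \emph{some} $\gamma>0$, then $X$ is superreflexive.
\item Theorem~\ref{th:subreg} also covers weak$^*$ lower semicontinuous functions on $\ell^\infty$ and $L^\infty[0,1]$. There it gives a linear perturbation for which subregularity of every order fails at every minimizer.
\item We do not know whether reflexivity in Corollary~\ref{cor:subreg} can be weakened to the absence of $c_0$. Our argument does not decide the cases of $\ell^1$ and $L^1$.
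\end{enumerate}
\end{rem}

\section{Consequences}

\subsection{A characterization of Hilbert spaces}

Polyhedral mappings are everywhere calm and everywhere metrically subregular at the same time. For subdifferentials, this combination is very restrictive.

\begin{corollary}
Suppose that $X$ carries a continuous supercoercive convex function $f:X\to\R$ whose subdifferential is everywhere calm and everywhere metrically subregular. Then $X$ either contains $c_0$ or is isomorphic to a Hilbert space. Both cases occur.
\end{corollary}

\begin{proof}
If $X$ does not contain $c_0$, it is $2$-smoothable by Corollary~\ref{cor:calm}, and hence reflexive. By Corollary~\ref{cor:subreg} it is also $2$-convexifiable. It therefore has type~2 and cotype~2, and is isomorphic to a Hilbert space by Kwapie\'n's theorem~\cite{K72}. The two cases are realized by Example~\ref{ex:c0} and by the squared norm of a Hilbert space.
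\end{proof}

\subsection{The proximal point algorithm}

In separable spaces, the failure of growth occurs at a unique minimizer.

\begin{corollary}\label{cor:tilt}
Let $X$ be separable, reflexive and infinite-dimensional. Let $f\in\Gamma(X)$ be supercoercive, and suppose that $\dom f$ has nonempty interior. Then there is $\by^*\in X^*$ such that $\varphi=f-\langle\by^*,\cdot\rangle$ has a unique minimizer $\bx$, and
\begin{equation}\label{flat}
\liminf_{x\to\bx,\ x\neq\bx}\frac{\varphi(x)-\varphi(\bx)}{\|x-\bx\|^q}=0
\end{equation}
for every $q\ge2$ for which $X$ is not $q$-convexifiable.
\end{corollary}

\begin{proof}
As in the proof of Theorem~\ref{th:subreg}, after a translation $g=f^*$ satisfies the hypotheses of Theorem~\ref{th:main} on $X^*$. Let $\by^*$ be the resulting point. Then $\argmin\varphi=\partial g(\by^*)$ is a singleton $\{\bx\}$.

If~\eqref{flat} fails for some $q\ge2$, there are $c,\delta>0$ with $\varphi(x)-\varphi(\bx)\ge c\|x-\bx\|^q$ on $\bx+\delta\B$. By convexity, $\varphi(x)-\varphi(\bx)\ge c\delta^{q-1}\|x-\bx\|$ outside this ball. For $\|h^*\|\le c\delta^{q-1}$ and $1/p+1/q=1$ we obtain
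$$g(\by^*+h^*)-g(\by^*)-\langle h^*,\bx\rangle\le\sup_{t\ge0}\{t\|h^*\|-ct^q\}=C\|h^*\|^p.$$
So $g$ is $p$-smooth at $\by^*$. Hence $p\in\Sigma(X^*)$, and $X$ is $q$-convexifiable by (F1).
\end{proof}

One motivation for~\eqref{QG} in~\cite{AG} is the linear convergence of the proximal point algorithm
\begin{equation}\label{PPA}
x_{n+1}\in\argmin_{z\in X}\Big\{\varphi(z)+\frac{\lambda_n}2\|z-x_n\|^2\Big\}.
\end{equation}
For the perturbation just found, the algorithm has no locally uniform linear rate unless $X$ is $2$-convexifiable.

\begin{corollary}
Let $X$, $\varphi$ and $\bx$ be as in Corollary~\ref{cor:tilt}, and suppose that $X$ is not $q$-convexifiable for some $q\ge2$. For all $\lambda,M>0$ there are starting points $x_0\ne\bx$, arbitrarily close to $\bx$, such that every sequence satisfying~\eqref{PPA} with $\lambda_n\ge\lambda$ needs at least $M\|x_0-\bx\|^{2-q}$ steps to halve its distance to $\bx$.
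\end{corollary}

\begin{proof}
By~\eqref{flat}, there are points $x_0$ with $\rho=\|x_0-\bx\|>0$ arbitrarily small and $\varphi(x_0)-\varphi(\bx)\le\lambda\rho^q/(8M)$. Each step of~\eqref{PPA} decreases $\varphi$ by at least $\frac\lambda2\|x_{n+1}-x_n\|^2$. If $\|x_N-\bx\|\le\rho/2$, then
$$\frac{\lambda\rho^q}{8M}\ge\frac\lambda2\sum_{n<N}\|x_{n+1}-x_n\|^2\ge\frac{\lambda}{2N}\|x_N-x_0\|^2\ge\frac{\lambda\rho^2}{8N}.$$
Hence $N\ge M\rho^{2-q}$.
\end{proof}

\begin{rem}
For $2<r<\infty$, the spaces $\ell^r$ and $L^r[0,1]$ are not $q$-convexifiable for any $q<r$. The last two corollaries therefore apply to them, with one and the same $\by^*$, for all $q\in[2,r)$. The range cannot be enlarged, since these spaces are $r$-convexifiable and every linear perturbation of $\|\cdot\|^r$ has growth of order $r$ at its minimizer.
\end{rem}

\end{document}
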